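# A short proof of the uniform bound for Devroye's generalized inverse gaussian generator

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye's rejection generator for the generalized inverse gaussian distribution has an explicit set-up, and he bounded its expected number of iterations by $3.459655\ldots$ for all $\lambda\ge0$ and $\omega>0$. We give a short, self-contained proof for the same generator and the same parameters, with the smaller constant $2e/(e-1)=3.1639\ldots$. On each side of the mode, the areas under the hat and under the target are compared with a single length. A few more lines lower the constant to $2.5414\ldots$.

KEYWORDS AND PHRASES. Rejection method. Log-concave density. Generalized inverse gaussian distribution. Expected time analysis.

MATHEMATICS SUBJECT CLASSIFICATION: Primary 65C10. Secondary 65C05.

## Introduction

A random variable $X$ has the generalized inverse gaussian (GIG) distribution with parameters $\lambda\in\mathbf R$ and $\omega>0$ if its density is a constant multiple of

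$$x^{\lambda-1}\exp\left(-\frac\omega2\left(x+\frac1x\right)\right),\quad x>0.$$

The family goes back to Halphen (1941) and is surveyed by Jørgensen (1982). Passing to $1/X$ changes the sign of $\lambda$, so we assume $\lambda\ge0$ throughout.

Devroye (2014) generates $\log X$ by rejection from a hat made of three tangents, whose points of contact are given by explicit formulas. His main result (his Theorem 2) is that the expected number of iterations never exceeds

$$\max\left(\frac1{1-\exp(-0.34114777\ldots)},\ \frac e{1-e^{-e}}\right)=3.459655\ldots.$$

We prove this with the constant $2e/(e-1)$ and with no change to the algorithm. On either side of the mode, let $w$ be the distance at which the target falls to $1/e$ times its peak. With the peak scaled to one, the area under the target is at least $(1-1/e)w$, and we show that the area under the hat is at most $2w$. The whole argument consists of the proofs of Theorems 1 and 2 below.

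## A transformed GIG distribution

We use Devroye's transformation. The density of $\log X$ is proportional to $\exp(\lambda y-\omega\cosh y)$, and its mode $m$ satisfies $\omega\sinh m=\lambda$. Put

$$\alpha=\sqrt{\omega^2+\lambda^2}-\lambda>0.$$

By the addition formula for $\cosh$, the density of $Y=\log X-m$ is proportional to $e^\psi$, where

$$\psi(x)=-\alpha(\cosh x-1)-\lambda(e^x-1-x).$$

The generator draws $Y$ and returns $e^{m+Y}$. We treat the two sides of the mode separately, through the convex functions

$$H_\pm(x)=-\psi(\pm x)=\alpha(\cosh x-1)+\lambda(e^{\pm x}-1\mp x),\quad x\ge0.$$

Both vanish at $0$ together with their first derivatives, and both are positive for $x>0$.

## History

Other GIG generators are due to Dagpunar (1989), Hörmann and Leydold (2014), and Zhang and Reiter (2022). That of Hörmann and Leydold also has a uniformly bounded rejection constant, but it is a different algorithm.

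The hat with three tangents is classical. When it touches the target at $1/e$ times the peak, the rejection constant is at most $e/(e-1)$; see Hörmann (1995) and Hörmann, Leydold and Derflinger (2004). Power (2026) gives a recent application. Devroye's Theorem 1 allows any level of contact $e^{-\rho}$, and his method for explicit points of contact is to estimate $\rho$ from above and below in every branch of the set-up. The two terms in his constant correspond to $\rho=0.34114777\ldots$ and $\rho=e$.

Two of our ingredients are borrowed. Bounding the target from below by a chord is standard and appears in Devroye's proof of his Theorem 1. The idea that a level point need only be located within a factor of two is used for discrete log-concave laws by Chewi, Gerber, Lu, Le Gouic and Rigollet (2021). What we add is condition (b) of Theorem 1 and the resulting check of the set-up. When the density is wide, that condition removes the need for a lower estimate of the level.

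We know of no proof of the GIG bound other than Devroye's. He places it in an appendix that is missing from the version of his paper available to us, so our comparison is with the method described in the body of that paper. None of his results is assumed here.

## The rejection method for a log-concave density

Let $H$ be convex and differentiable on $[0,\infty)$, with $H(0)=0$ and $H(x)>0$ for $x>0$. Then $H$ is strictly increasing and unbounded, and $H(x)\le xH'(x)$. For a point of contact $u>0$, the hat is

$$\chi(x)=\min\left(1,\ e^{-H(u)-(x-u)H'(u)}\right)\ge e^{-H(x)},\quad x\ge0.$$

It equals $1$ up to the point $u-H(u)/H'(u)\ge0$, and then has an exponential tail of area $1/H'(u)$. The areas under the hat and under the target are therefore

$$A=u+\frac{1-H(u)}{H'(u)},\qquad I=\int_0^\infty e^{-H(x)}\,dx. \tag{1}$$

Devroye's algorithm is the rejection method whose hat joins two such halves: $(H,u)=(H_+,t)$ to the right of the mode, and $(H,u)=(H_-,s)$, reflected, to the left. The expected number of iterations of a rejection method is the area under the hat divided by the area under the target (Devroye, 1986). Here it is $(A_++A_-)/(I_++I_-)$, so it suffices to bound $A/I$ on each side.

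THEOREM 1. *Let $H$ and $u$ be as above. Suppose that $H(u)\le2$ and that one of the following holds:*

*(a) $H(u)\ge1/2$;*

*(b) $H(1)\le1\le H(u)+H'(u)$.*

*Then $A/I\le2e/(e-1)$.*

PROOF. Define $w$ by $H(w)=1$. By convexity $H(x)\le x/w$ on $[0,w]$, so $I\ge(1-1/e)w$. It remains to show that $A\le2w$.

If $H(u)\ge1$, then $A\le u$ by (1), and $u\le2w$ because $H(u)\le2\le H(2w)$.

If $H(u)<1$, then $u<w$, and the fraction in (1) is also at most $w$. Indeed, under (a) it is at most $H(u)/H'(u)\le u$, and under (b) it is at most $1\le w$. $\square$

## Discussion

This section is not needed for Theorem 2. It relates Theorem 1 to Devroye's level bound and sharpens the constant.

The chord argument works at any level $\rho>0$:

$$H(v)\le\rho\quad\Longrightarrow\quad I\ge v\,\frac{1-e^{-\rho}}\rho. \tag{2}$$

Take $v=u$ and $\rho=H(u)$. Since $H'(u)\ge\rho/u$, formula (1) gives $A\le u\max(1,1/\rho)$, whence

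$$\frac AI\le\frac{\max(1,\rho)}{1-e^{-\rho}}. \tag{3}$$

This is Devroye's Theorem 1, obtained by his argument on one side of the mode.

*If the requirement $H(1)\le1$ in (b) is strengthened to $H(1)\le1/2$, then Theorem 1 holds with the constant*

$$C=\frac1{1-e^{-1/2}}=2.5414\ldots.$$

To see this, note that the right side of (3) decreases on $(0,1]$, increases on $[1,\infty)$, and equals $2.31\ldots$ at $\rho=2$. It is thus at most $C$ on $[1/2,2]$. If instead $H(u)<1/2$, then the strengthened condition (b) holds, and $v=\max(u,1)$ satisfies $H(v)\le1/2$. Now $A\le u+1\le2v$ by (1), while $I\ge2v/C$ by (2).

## Application to the GIG distribution

Devroye chooses the points of contact as follows, where $1/\lambda=\infty$ if $\lambda=0$.

| | $u=t$, for $H=H_+$ | $u=s$, for $H=H_-$ |
|---|---|---|
| $1/2\le H(1)\le2$ | $1$ | $1$ |
| $H(1)>2$ | $\sqrt{2/(\alpha+\lambda)}$ | $\sqrt{4/(\alpha\cosh1+\lambda)}$ |
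| $H(1)<1/2$ | $\log\dfrac4{\alpha+2\lambda}$ | $\min\left(\dfrac1\lambda,\ \log\left(1+\dfrac1\alpha+\sqrt{\dfrac1{\alpha^2}+\dfrac2\alpha}\right)\right)$ |

THEOREM 2. [UNIFORM BOUNDEDNESS] *For all $\lambda\ge0$ and $\omega>0$, the rejection method with these values of $t$ and $s$ takes at most*

$$\frac{2e}{e-1}=3.1639\ldots<3.459655$$

*iterations on average.*

PROOF. We check the hypotheses of Theorem 1. In the first row of the table, $H(u)\le2$ and (a) hold by definition.

*Second row.* Here $u=2/\sqrt c$, with $c=2(\alpha+\lambda)$ for $H_+$ and $c=\alpha\cosh1+\lambda$ for $H_-$. In both cases,

$$\frac{cx^2}8\le H(x)\le\frac{cx^2}2,\quad 0\le x\le1.$$

For $H_+$, this follows from $H_+''\ge\alpha+\lambda$ and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. For $H_-$, it follows because $H_-''(x)=\alpha\cosh x+\lambda e^{-x}$ lies in $[c/e,c]$. Taking $x=1$ shows that $c>4$, so $u<1$. Taking $x=u$ then gives $1/2\le H(u)\le2$, and (a) holds.

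*Third row, $H=H_+$.* Put $b=\alpha+2\lambda$, so that $be^u=4$. From $H''\ge b/2$ we get $b/4\le H(1)<1/2$. Hence $b<2$ and $u>0$. Comparing the coefficients of $\alpha$ and $\lambda$, we find

$$H(u)\le\frac b2e^u=2,\qquad H'(u)=\alpha\sinh u+\lambda(e^u-1)\ge\frac b2(e^u-1)=2-\frac b2>1.$$

Thus (b) holds.

*Third row, $H=H_-$.* The logarithm in the table is the positive root of $\alpha(\cosh x-1)=1$. So the larger of $\alpha(\cosh u-1)$ and $\lambda u$ equals $1$, and their sum $G$ lies in $[1,2]$. Therefore

$$H(u)=G-\lambda(1-e^{-u})\le2,\qquad H(u)+H'(u)=G+\alpha\sinh u\ge1,$$

and (b) holds again. $\square$

REMARK 1. Condition (b) was used only when $H(1)<1/2$. By the previous section, Theorem 2 therefore holds with the constant $C=2.5414\ldots$.

REMARK 2. Applying the level bound (3) to each side would not be enough. Let $\lambda=4/3$ and $\omega\downarrow0$. Then $H_-(1)\to4/(3e)<1/2$, so eventually $s=3/4$, and

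$$H_-(s)\to\tfrac43\left(e^{-3/4}-\tfrac14\right)=0.296\ldots.$$

This level is below $0.34114777$, and (3) gives only $3.89\ldots$ there. Condition (b) succeeds because it also uses the slope at the point of contact.

## Another example: the gamma density

If $X$ is gamma with shape parameter $a>0$, then $\log(X/a)$ fits the same framework, with $H_\pm(x)=a(e^{\pm x}-1\mp x)$. Devroye takes $t=s=\sqrt{2/a}$ for $a\ge1$, and $t=\log(1+1/a)$, $s=1/a$ for $a<1$. He bounds the expected number of iterations by $3.7934\ldots$.

THEOREM 3. *For every $a>0$, the rejection method with these values of $t$ and $s$ takes at most $2e/(e-1)$ iterations on average.*

PROOF. The function $q(y)=(e^y-1-y)/y^2=\int_0^1(1-z)e^{yz}\,dz$ is increasing. For $a\ge1$ and $u=\sqrt{2/a}$, the values $H_\pm(u)=2q(\pm u)$ thus lie between $2q(-\sqrt2)=0.65\ldots$ and $2q(\sqrt2)=1.69\ldots$. Theorem 1 applies with (a).

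For $a<1$, we have $H_\pm(1)\le a<1$ and

$$H_+(t)\le H_+'(t)=1,\qquad H_-(s)\le H_-(s)+H_-'(s)=as=1.$$

Theorem 1 applies with (b). $\square$
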